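# Benign Overfitting at the Edge of Chaos: An Exact Risk Law for Wide Echo State Networks on Token Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of a nonlinear echo state network whose readout interpolates $N$ noisy labels. The network has Gaussian weights and a smooth bounded activation such as $\tanh$, and it reads sequences over a finite alphabet. The sequence length is at least a large multiple of $\log N$ and the width is exponential in that length, so polynomial width suffices. Let $\chi$ be the mean-field stability parameter, with the edge of chaos at $\chi=1$.

For every source whose conditional token probabilities are bounded below, interpolation is consistent for all square-integrable targets when $\chi\ge1$. At $\chi=1$ its variance has exact order $1/\log N$. For $\chi<1$ it is inconsistent on uniform i.i.d. tokens.

We then compute the risk across the transition. For a generic Markov source of entropy rate $h$, noise variance $\sigma^2$ and a target with quickly decaying memory, the expected excess risk, truncated at one, is asymptotic to
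$$\frac{\sigma^2}{\log N}\cdot\frac{x}{e^x-1},\qquad x=\lim\frac{(\chi-1)\log N}{h}.$$
The activation, the input scales and the source enter only through $x$.

## 1 Introduction

Some overparameterized models fit noisy data exactly and still predict well. For a fixed representation with a linear readout, whether this happens is a property of the representation. Kernels on a fixed input space usually fail, and the known successes use spectra or spikes designed for the purpose. It is natural to ask whether a standard architecture produces the right representation by itself.

Moakher, Tiomoko, Louart and Liao [1] give a risk formula for ridge regression on concentrated representations and apply it to echo state networks (ESNs) [2]. They find that a linear ESN acts as ridge regression with exponential time weights, and they use this to discuss why its error curve has no peak when the penalty is close to zero. Their ESN theorem concerns a linear activation, a fixed sequence length and a positive penalty. It leaves open what a nonlinear recurrent representation does to label noise when the penalty is removed.

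We answer this question for wide networks on token sequences. The answer is governed by the transition to chaos, which has long been thought to matter for reservoir computing [4, 5].

**Our approach.** We show that the kernel of the network is the probability that two sequences agree on a random set of lags. This set is generated by a branching process with mean offspring $\chi$. The representation lets us analyze interpolation without knowing the eigenfunctions of the kernel, so the tokens may be dependent and non-uniform. We do not assume that the features are concentrated.

**Contributions.**

1. **A threshold for benign overfitting (Theorem 1).** For all sources with conditional probabilities bounded below, interpolation is consistent when $\chi\geq 1$, with variance of order $1/\log N$ at the edge. This guarantee fails at every $\chi<1$, already for uniform i.i.d. tokens.
2. **A closed-form risk (Theorem 2).** For non-lattice Markov sources and targets with quickly decaying memory, we obtain the exact asymptotic truncated risk throughout the window $\chi-1=O(1/\log N)$.
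3. **Interpretation.** On uniform tokens, the edge is the only regime in which the limiting kernel has fading memory and interpolation is consistent.

## 2 Related Work

Random matrix analyses of linear ESNs include [3] and [1]. For nonlinear networks, the parameter $\chi$ comes from mean-field theory [6, 7], and the infinite-width recurrent kernel is studied in [8, 9]. Bauer, Keup, Kadmon and Helias [10] argue by dynamical mean-field theory that chaos regularizes the kernel of a recurrent network. Our chaotic case is a rigorous statement in that direction. Our main results concern the critical case, where the kernel is still continuous.

Liang and Tran-Bach [11], building on the dual activations of [12], represent feedforward kernels by branching processes. We use their idea and add marks that record where the input enters. Kernels built from random partitions appear in [13].

Bartlett, Long, Lugosi and Tsigler [14] characterize benign overfitting for sub-Gaussian features. For a fixed covariance it requires very slowly decaying eigenvalues, such as $1/(i\log^2i)$. Barzilai and Shamir [15] give bounds for general kernels in terms of their spectra and eigenfunctions. In fixed dimension, interpolation with Laplace and Sobolev kernels is inconsistent [16, 17], and consistency can be restored by adding spikes that change with the sample size [18]. The closest analogue of our value $\sigma^2/\log N$ at $x=0$ is due to Mitra and Sire [19], who obtain it for a different estimator, the Hilbert kernel smoother. We know of no earlier result that locates the consistency threshold of a recurrent network or gives its risk near that threshold.

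The proofs also borrow leave-one-out identities [20], the modewise learnabilities of [21], and a cavity argument of the kind used in [22]. The non-lattice condition is familiar from the analysis of digital trees [23].

**Notation.** We write $[k]=\{1,\dots,k\}$, $u_J=(u_k)_{k\in J}$ and $L=\log N$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the model but not on $N$. The symbols $O_P$ and $\Theta_P$ denote upper and two-sided bounds in probability.

**Organization.** Section 3 defines the model and Section 4 states the theorems. Section 5 interprets them and Section 6 concludes. The appendices contain the proofs.

## 3 Problem Setting

**Training and test setup.** Let $\mathbb A=\{0,\dots,A-1\}$ with $A\ge2$. An input is a random sequence $u=(u_1,u_2,\dots)$ in $\mathbb A$, indexed by lag, so that $u_1$ is the most recent token. We observe $N$ independent pairs $(u^i,y_i)$ from the following model.

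**Definition 1 (Noisy sequence model).** The label is $y=f(u)+\epsilon$, where $f$ is a fixed square-integrable function. The noise $\epsilon$ is independent of $u$ and centered, with variance $\sigma^2>0$.

We measure the memory of the target by
$$\operatorname{tail}_f(k)=\mathbb E\big(f(u)-\mathbb E[f(u)\mid u_1,\dots,u_{\lfloor k\rfloor}]\big)^2,$$
which tends to zero for every $f\in L^2$. It decays exponentially for the teacher $f(u)=\sum_k\rho^ku_k$, $0<\rho<1$, the analogue of the one in the experiments of [1].

**Feature representation.** The network reads the last $T$ tokens in chronological order:
$$\mathbf x(0)=0,\qquad \mathbf x(t)=\phi\big(W\mathbf x(t-1)+\mathbf e_{u_{T+1-t}}+\mathbf b\big),\qquad \mathbf z(u)=\mathbf x(T)/\sqrt n .$$
The entries of $W\in\mathbb R^{n\times n}$, of the embeddings $\mathbf e_a\in\mathbb R^n$ and of the bias $\mathbf b\in\mathbb R^n$ are independent centered Gaussians. Their variances are $g^2/n$, $s_e^2>0$ and $s_b^2>0$ respectively. The same $W$ is used at every step. For $A=2$ this is an ESN with scalar input $\pm1$ and a bias.

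**Linear readout without regularization.** Let $Z=[\mathbf z(u^1),\dots,\mathbf z(u^N)]$. As the ridge penalty tends to zero, the prediction at $u$ becomes
$$\hat y(u)=\sum_i\hat w_i(u)y_i,\qquad \hat w(u)=(Z^\top Z)^+Z^\top\mathbf z(u).$$
Under our assumptions $Z^\top Z$ is invertible with probability tending to one, so the readout interpolates.

**Definition 2 (Out-of-sample risk).** Condition on the weights and the training inputs, and average over the noise and an independent test pair. With $\mathbf f=(f(u^i))_{i\le N}$, the risk is $\sigma^2+\mathcal E$, where
$$\mathcal E=\mathcal B^2+\sigma^2\mathcal V,\qquad \mathcal B^2=\mathbb E_u\big(f(u)-\hat w(u)^\top\mathbf f\big)^2,\qquad \mathcal V=\mathbb E_u\|\hat w(u)\|^2 .$$
The readout is *consistent* if $\mathcal E\to0$ in probability.

## 4 Main Technical Results

### 4.1 The threshold for benign overfitting

**Assumption 1 (Source).** There is $\theta>0$ such that $\mathbb P(u_k=a\mid (u_i)_{i\ne k})\ge\theta$ almost surely, for all $k$ and $a$.

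Stationarity is not required. The assumption holds for stationary Markov chains with positive transitions. It also holds for an arbitrary process once each token is independently replaced by a uniform one with a small fixed probability.

**Assumption 2 (Network).** The activation $\phi$ is smooth, nonconstant and bounded, and each of its derivatives is bounded. The scales $s_e,s_b$ are fixed, and the gain $g$ lies in a fixed compact subinterval of $(0,\infty)$. With $\xi\sim\mathcal N(0,1)$, the recursion
$$q_1=s_e^2+s_b^2,\qquad q_{t+1}=q_1+g^2\,\mathbb E\phi(\sqrt{q_t}\,\xi)^2$$
converges geometrically to a limit $q=q(g)$, uniformly in $g$.

This holds for $\tanh$ and $\operatorname{erf}$. For them the map $q_t\mapsto q_{t+1}$ is increasing and concave, so $0\le q-q_{t+1}\le(1-q_1/q)(q-q_t)$. Define
$$v=\mathbb E\phi(\sqrt q\,\xi)^2,\qquad \chi=g^2\,\mathbb E\phi'(\sqrt q\,\xi)^2 .$$
The mean-field Lyapunov exponent is $\frac12\log\chi$. For $\tanh$, $\chi$ is continuous in $g$ and takes every positive value.

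**Assumption 3 (Asymptotic regime).** We let $N\to\infty$ with $C_*\log N\le T\le(\log n)/C_*$, where $C_*$ is a sufficiently large constant depending on the model.

**Theorem 1 (Threshold).** *Let Assumptions 1–3 hold.*

1. *(Chaotic.) If $g$ is fixed and $\chi>1$, then $\mathcal V=O_P(N^{-c})$.*
2. *(Critical.) If $(\chi-1)\log N$ is bounded, in particular if $\chi=1$, then $\mathcal V=\Theta_P(1/\log N)$.*
3. *(Ordered.) If $g$ is fixed, $\chi<1$, and the tokens are i.i.d. uniform, then $\mathcal V\ge c$ with probability tending to one.*

*In cases 1 and 2,*
$$\mathcal B^2=O_P\big(\operatorname{tail}_f(c\log N)+N^{-1/2}\big),$$
*so the readout is consistent for every $f\in L^2$. In case 3 it is inconsistent for every $f$.*

*Proof.* See Appendix A. We replace the network by a random partition kernel and compare the interpolation weights with a local average. The ordered case uses a Fourier expansion. ∎

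### 4.2 Application to Markov sources

Let $(u_k)$ be a stationary Markov chain whose transition matrix $\Pi$ has positive entries. Let $\varpi$ be its stationary law and $h=-\sum_{a,b}\varpi_a\Pi_{ab}\log\Pi_{ab}$ its entropy rate. We call the chain *non-lattice* if $\Pi_\eta=(\Pi_{ab}^{1+\mathrm i\eta})_{a,b}$ has spectral radius below one for every real $\eta\ne0$.

Lebesgue-almost every $\Pi$ is non-lattice. Indeed, if the spectral radius is one, Wielandt's theorem gives $\Pi_{ab}^{\mathrm i\eta}=e^{\mathrm i\alpha}d_a/d_b$ for some $\alpha$ and unimodular $d_a$. This forces $\log(\Pi_{00}/\Pi_{11})$ and $\log(\Pi_{01}\Pi_{10}/\Pi_{00}^2)$ to be rationally dependent.

**Theorem 2 (Risk across the transition).** *Let Assumptions 2 and 3 hold, and let the source be a non-lattice Markov chain as above. Suppose that $\operatorname{tail}_f(k)=o(1/k)$ and that the gain satisfies $(\chi-1)\log N/h\to x\in\mathbb R$. Then*
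$$\log N\cdot\mathbb E\min(\mathcal E,1)\;\longrightarrow\;\sigma^2\,\frac{x}{e^x-1},$$
*where the fraction equals $1$ at $x=0$. The expectation is over the weights and the training inputs.*

*Proof.* See Appendix B. An exchange of a training point with the test point shows that the variance is the logarithmic slope of a noiseless learning curve. The branching process gives the average slope. A decomposition of the Gram matrix, according to a block of middle tokens, rules out oscillations. ∎

**Remark 1 (Universality).** At $\chi=1$ the answer is $\sigma^2/\log N$ for every admissible activation, alphabet and chain. Even the entropy disappears.

**Remark 2 (Hypotheses).** The truncation removes rare ill-conditioned samples of the finite network. The non-lattice condition is used only to exclude oscillations in $\log N$. Equation (11), which identifies the average over $\log N$, holds for every positive chain.

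## 5 Consequences: Comparing Interpolation and Ridge Regression

### 5.1 Key mechanism

For standard Gaussians $\xi,\xi'$ with correlation $\rho$, let
$$F(\rho)=\mathbb E[\phi(\sqrt q\xi)\phi(\sqrt q\xi')]/v .$$
By the Hermite expansion, $F$ is a probability generating function [11, 12].

**Definition 3 (Marked tree).** Generation $1$ has one individual. Each individual independently receives a random number of slots with generating function $F$. Each slot is independently a *child*, a *mark* or a *blank*, with probabilities
$$\gamma_c=g^2v/q,\qquad\gamma_m=s_e^2/q,\qquad\gamma_b=s_b^2/q .$$
Let $Z_k$ be the size of generation $k$, let $H=\sup\{k:Z_k\ge1\}$, and let $J$ be the set of generations that contain a mark. Put $\tau_k=\mathbb P(H>k)$ and $\pi_k=\mathbb P(H=k)$.

The mean offspring is $\gamma_cF'(1)=\chi$. The limiting normalized kernel of the network is
$$K(u,u')=\mathbb P(u_J=u'_J),$$
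where the probability is over the tree.

A sample of size $N$ resolves about $k=\log N/h$ tokens. Taller trees separate the training sequences from each other, so they add about $\tau_k$ to the diagonal of the Gram matrix, as a ridge penalty would. Multiplying $N$ by $e$ resolves $1/h$ more generations. Appendix B shows that the variance is the resulting relative decrease of this penalty, $\pi_k/(h\tau_k)$. For a nearly critical tree, this ratio gives the formula of Theorem 2.

### 5.2 Fading memory and consistency

If two inputs share their last $k$ tokens, then $K(u,u')\ge1-\tau_k$. For $\chi\le1$ we have $\tau_k\to0$, so the kernel has fading memory. For $\chi>1$, inputs that differ at all large lags satisfy $K(u,u')\le1-\mathbb P(H=\infty)$, however long their common recent history is.

On uniform tokens, $\chi=1$ is therefore the only regime with both fading memory and consistent interpolation. We do not claim that interpolation at the edge is as accurate as tuned ridge regression.

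## 6 Conclusion

For wide Gaussian ESNs on token sequences, the edge of chaos is the threshold at which interpolation becomes consistent for all sources satisfying Assumption 1. For generic Markov sources, the risk near this threshold follows one explicit curve.

At fixed $\chi<1$ we prove inconsistency only for uniform i.i.d. tokens, and we give no upper bound on the variance. Real-valued inputs and sequences much longer than $\log n$ also remain open.

## A Proof of Theorem 1

### A.1 Reduction to a kernel model

Define
$$G(s)=F(\gamma_cs+\gamma_m+\gamma_b),\qquad G_0(s)=F(\gamma_cs+\gamma_b).$$
Then $G$ generates the offspring law, and $G_0$ generates it on the event that the individual has no mark. In particular $G_0(1)<1$.

All offspring moments are finite, since $F^{(r)}(1)=q^r\mathbb E\phi^{(r)}(\sqrt q\xi)^2/v$. Since $\phi$ is not a polynomial, the number of slots is unbounded. Hence for each $j\geq 0$ an individual has a mark and exactly $j$ children with positive probability. These statements are uniform in $g$ by continuity. Following a single marked lineage gives
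$$\mathbb P(H=k,\ J=[k])\ge c^k.\tag{1}$$
Put $K_\ell(u,u')=\mathbb P(H\le\ell,\ u_J=u'_J)$.

**Lemma 1 (Finite width).** *For independent inputs $u,u'$ and $1\le \ell\le T/2$,*
$$\mathbb E\Big|\frac{\mathbf z(u)^\top\mathbf z(u')}v-K_\ell(u,u')\Big|+\mathbb E\Big|\frac{\|\mathbf z(u)\|^2}v-1\Big|\le C^Tn^{-1/4}+C^\ell e^{-cT}+Ce^{-c\ell}.$$

*Proof.* We may assume $T\le n$. Fix $u,u'$, and let $O_t$ be the $2\times2$ Gram matrix of the two states at time $t$, divided by $n$. Let $\Psi(\Sigma)=\mathbb E\phi(\mathbf h)\phi(\mathbf h)^\top$ for $\mathbf h\sim\mathcal N(0,\Sigma)$. Gaussian interpolation shows that $\Psi$ is Lipschitz. Set $\Sigma_0=0$ and $\Sigma_t=\Psi(g^2\Sigma_{t-1}+\Gamma_t)$, where $\Gamma_t$ is the covariance of the two input terms at time $t$.

*Step 1: Removing two neurons.* For either input, clamp neurons $1$ and $2$ to a path $y\in[-\|\phi\|_\infty,\|\phi\|_\infty]^{2T}$. Let $\mathbf x^y(t)$ be the resulting state of the other neurons. It is independent of the weights into neurons $1$ and $2$. It is $\Lambda$-Lipschitz in $y$, where $\Lambda=T(1+\|\phi'\|_\infty\|W'\|)^T$ and $W'$ consists of the other rows of $W$. Gaussian concentration gives $\mathbb E\Lambda^2\le C^T$.

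For $i\in\{1,2\}$, the process
$$y\mapsto\sum_{j>2}W_{ij}\big(x_j^y(t)-x_j^0(t)\big)$$
is conditionally Gaussian and vanishes at $y=0$. Its increments have standard deviation at most $g\Lambda\|y-y'\|/\sqrt n$. By the Sudakov–Fernique inequality, its absolute supremum has expectation at most $C^T/\sqrt n$.

The true trajectory is $\mathbf x^y$ for one path $y$. So the preactivations of neurons $1$ and $2$ are within $C^T/\sqrt n$ in $L^1$ of those computed from $\mathbf x^0$. Given the other neurons' weights, the latter are independent across the two neurons, with law $\mathcal N(0,g^2O^0_{t-1}+\Gamma_t)$. Here $O^0$ is the overlap matrix of $\mathbf x^0$, and $\mathbb E\|O^0_{t-1}-O_{t-1}\|\le C^T/\sqrt n$.

Let $d_t=\mathbb E\|O_t-\Sigma_t\|_F^2$. Expand the square as a sum over pairs of neurons and use exchangeability:
$$d_t\le\mathbb E\|\Psi(g^2O^0_{t-1}+\Gamma_t)-\Sigma_t\|_F^2+C^T/\sqrt n\le Cd_{t-1}+C^T/\sqrt n .$$
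Thus $d_T\le C^T/\sqrt n$.

*Step 2: The recursion.* The diagonal of $\Sigma_t$ is $v+O(e^{-ct})$. Rescale $\Sigma_{T-\ell}$ to have diagonal $v$, which changes $\Sigma_T$ by at most $C^\ell e^{-cT}$. Let $s\in[-1,1]$ be its correlation.

Each remaining step applies $G$ to the correlation if the tokens agree, and $G_0$ if they differ. By the branching property, the final correlation is
$$\mathbb E\big[s^{Z_{\ell+1}};\ u_{J\cap[\ell]}=u'_{J\cap[\ell]}\big].$$
The event $H\le\ell$ contributes $K_\ell(u,u')$. After averaging over the inputs, the rest is at most
$$\mathbb E\big[(1-\theta)^{|J\cap[\ell]|};H>\ell\big]\le\big(1-\theta(1-G_0(1))\big)^\ell,$$
because each nonempty generation is marked with conditional probability at least $1-G_0(1)$. ∎

Take $\ell=\lceil C_0L\rceil$. Under Assumption 3, the bound in Lemma 1 is at most $N^{-a}$ for any prescribed $a$, once $C_0$ and then $C_*$ are large enough.

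In the chaotic and critical cases, define the *kernel model*
$$\mathbf K=\big(K_\ell(u^i,u^{i'})\big)_{i,i'\le N}+\tau_\ell I,\qquad\mathbf k=\big(K_\ell(u,u^i)\big)_{i\le N},\qquad w=\mathbf K^{-1}\mathbf k .$$
The matrix $\mathbf K$ has unit diagonal. We have $\tau_\ell\ge c$ in the chaotic case, and $\tau_\ell\asymp1/L$ in the critical case by Lemma 2 below.

In the ordered case we use $K$ itself, with no added diagonal. It differs from $K_\ell$ by at most $\chi^\ell$. With probability $1-O(1/N)$, the training inputs have distinct prefixes of length $\lceil3\log_AN\rceil$. Then (1) gives $\mathbf K\succeq N^{-a_0}I$, with $a_0$ independent of $C_0$.

In all cases, therefore, $\|\mathbf K^{-1}\|\le N^{a_0}$ with probability $1-O(1/N)$. Let $\hat{\mathbf K}$ and $\hat{\mathbf k}$ be the network's inner products divided by $v$. These are bounded, so Markov's inequality gives
$$\|\hat{\mathbf K}-\mathbf K\|_F^2+\mathbb E_u\|\hat{\mathbf k}-\mathbf k\|^2\lesssim N^{3-a}$$
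with probability $1-O(1/N)$. For large $a$ the matrix $\hat{\mathbf K}$ is then invertible, and
$$\hat w-w=\hat{\mathbf K}^{-1}\big(\hat{\mathbf k}-\mathbf k-(\hat{\mathbf K}-\mathbf K)w\big)$$
gives $\mathbb E_u\|\hat w-w\|^2\le N^{-4}$. Also $\|\mathbf f\|\le N$ with probability $1-O(1/N)$.

Let $B,V$ be defined like $\mathcal B,\mathcal V$, with $w$ in place of $\hat w$. With probability $1-O(1/N)$,
$$|\mathcal B-B|+|\sqrt{\mathcal V}-\sqrt V|\lesssim1/N .\tag{2}$$
It suffices to study the kernel model.

### A.2 The tree near criticality

Let $D=H-|J|$ be the number of unmarked generations of a finite tree.

**Lemma 2.** *Suppose $|\chi-1|L$ is bounded and $\ell\asymp L$.*

1. *For $1\le k\le2\ell$, we have $\tau_k\asymp k^{-1}$ and $\pi_k\asymp k^{-2}$.*
2. *If $k\asymp L$ and $(\chi-1)k\to x$, then $k\pi_k/\tau_k\to x/(e^x-1)$. Changing $k$ by $o(L)$ changes $\tau_k$ and $\pi_k$ by factors $1+o(1)$.*
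3. *For $i<k\le\ell$, we have $\mathbb P(H=k,\ i\notin J)\lesssim i^{-2}(k-i)^{-2}$.*
4. *There is $\delta\in(0,\frac14]$ such that $\mathbb E[\theta^{-\delta D};H=k]\lesssim k^{-2}$ for $k\le\ell$.*

*Proof.* We have $\tau_0=1$ and $1-\tau_k=G(1-\tau_{k-1})$. By Taylor's formula and $G''(0)\ge c$, the function
$$\frac1{1-G(s)}-\frac1{\chi(1-s)}$$
lies in $[c,C]$ on $[0,1)$ and equals $G''(1)/(2\chi^2)+O(1-s)$. So $r_k=1/\tau_k$ satisfies $r_k=r_{k-1}/\chi+b_k$ with $b_k\asymp1$. Since $\chi^k\asymp1$, we get $r_k\asymp k$. It follows that $b_k=G''(1)/2+O(1/k)$ and $\pi_k=\tau_{k-1}\tau_k(r_k-r_{k-1})=O(k^{-2})$.

The mean value theorem and Taylor's formula now give
$$\frac{\pi_{k+1}}{\pi_k}=\chi-G''(1)\tau_k+O(k^{-2}),\qquad\frac{\tau_{k+1}}{\tau_k}=\chi-\tfrac12G''(1)\tau_k+O(k^{-2}).$$
Both ratios are at least $G'(0)\ge c$. Consecutive values of $\chi^k\pi_k/\tau_k^2$ therefore have ratio $1+O(k^{-2})$, and this quantity is $\asymp1$. This proves part 1.

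For part 2, summing the recursion gives $r_k/k\sim\frac12G''(1)(1-e^{-x})/x$. Hence
$$\frac{k\pi_k}{\tau_k}=\frac{k\big((\chi^{-1}-1)r_{k-1}+b_k\big)}{r_{k-1}}\to-x+\frac x{1-e^{-x}}=\frac x{e^x-1}.$$
The last claim of part 2 follows from these two asymptotic formulas.

Next let $s_0=\max(G(0),G_0(1))\le1-c$, and choose a fixed $j$ with $1-\tau_j\ge s_0$. By convexity, for $0\le m\le\ell$,
$$(G^{\circ m})'(s_0)\le\pi_{m+j+1}/\pi_{j+1}\lesssim(m+1)^{-2}.$$
Let $R\subset[k-1]$ have $r$ elements, which cut $[0,k]$ into intervals of lengths $n_0,\dots,n_r$. Then $\mathbb P(H=k,\ J\cap R=\emptyset)=\Phi(G(0))-\Phi(0)$, where
$$\Phi=G^{\circ(n_0-1)}\circ G_0\circ G^{\circ(n_1-1)}\circ\cdots\circ G_0\circ G^{\circ(n_r-1)}.$$
This difference is at most $\Phi'(G(0))$. In the chain rule each iterate of $G$ is evaluated at a point at most $s_0$, and $G_0'\le\chi$. Therefore
$$\mathbb P(H=k,\ J\cap R=\emptyset)\le C^{r+1}\prod_in_i^{-2}.$$
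The case $r=1$ is part 3.

Since $\sum_{0<i<k}i^{-2}(k-i)^{-2}\le16k^{-2}$, the sum over all $R$ of size $r$ is at most $C_1^{r+1}k^{-2}$. Thus, for $\varepsilon=1/(2C_1)$,
$$\mathbb E\big[(1+\varepsilon)^{|[k-1]\setminus J|};H=k\big]=\sum_R\varepsilon^{|R|}\,\mathbb P(H=k,\ J\cap R=\emptyset)\lesssim k^{-2}.$$
As $D\le1+|[k-1]\setminus J|$, part 4 follows. ∎

### A.3 Variance term for $\chi>1$ and near $\chi=1$

Given $J$, partition the training indices into classes $\mathcal C$ according to the value of $u^i_J$. Let $\mathcal C_0$ be the possibly empty class that agrees with the test input $u$. Write $w(\mathcal C)=\sum_{i\in\mathcal C}w_i$ and
$$Q_J(w)=(1-w(\mathcal C_0))^2+\sum_{\mathcal C\ne\mathcal C_0}w(\mathcal C)^2.$$
The vector $w=\mathbf K^{-1}\mathbf k$ minimizes
$$Q(w)=1-2w^\top\mathbf k+w^\top\mathbf Kw=\mathbb E_{\rm tree}[Q_J(w);H\le\ell]+\tau_\ell(1+\|w\|^2).$$
Let $P$ be the minimum. We always have $\tau_\ell\le P\le1$ and $\|w\|^2\le1/\tau_\ell$.

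Put $u^0=u$ and $m=\lfloor L/(2\log(1/\theta))\rfloor$. Then $\theta^m\ge N^{-1/2}$ and $A^m\le\sqrt N$. Let $\mathcal F$ be the event that each word of length $m$ is the prefix of at least $\sqrt N/2$ of $u^0,\dots,u^N$. By Chernoff's bound, $\mathbb P(\mathcal F^c\mid u^i)\le N^{-10}$ for each $i$ and large $N$.

**The chaotic case.** On $\mathcal F$, let $\bar w$ be uniform on the training points that share the first $m$ tokens of $u$. Then $Q_J(\bar w)=0$ if $H\le m$, and $Q_J(\bar w)\le2$ always. From $\tau_\ell(1+\|w\|^2)\le Q(\bar w)$ we get
$$\|w\|^2\le\|\bar w\|^2+2\,\mathbb P(m<H<\infty)/\tau_\ell .$$
If $s_\infty<1$ is the extinction probability, then $\mathbb P(m<H<\infty)\le G'(s_\infty)^m$, and $G'(s_\infty)<1$ by strict convexity. Hence $\mathbb EV\lesssim N^{-c}$.

**The critical case.** Condition on $u$. Let $p_J$ be the probability that an independent input agrees with $u$ on $J$, and write $p_k=p_{[k]}$. Assumption 1 gives $\theta\le p_{k+1}/p_k\le1-\theta$.

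For a large constant $M_0$, let $j=j(u)$ be the largest integer with $Np_j\ge M_0L$. Then $Np_j\asymp L$ and $j\asymp L$, and $j<\ell$ if $C_0$ is large. Write $\mathbb E_*$ for expectation over the tree restricted to $j<H\le\ell$. Assumption 1 and Lemma 2 give
$$p_J\le p_j(1-\theta)^{H-j}\theta^{-D},\qquad\mathbb E_*\big[(1-\theta)^{\delta(H-j)}\theta^{-\delta D}\big]\lesssim L^{-2}.\tag{3}$$

Let $I$ and $I'$ be the sets of training points that share the first $j$ and $j+1$ tokens of $u$. Let $\mathcal G$ be the event that $Np_j/2\le|I|\le2Np_j$ and $|I'|\ge Np_{j+1}/2$. For large $M_0$ we have $\mathbb P(\mathcal G^c\mid u)\le N^{-10}$. Let $\bar w$ now be uniform on $I$.

**Lemma 3.** *Let $X=L\|w\|^2$. Then*
$$\mathbb EX^2\lesssim1,\qquad\|P-\tau_{j(u)}\|_{L^2}\lesssim L^{-2}.\tag{4}$$
*Moreover, $\mathbb P(X\le\varepsilon)\lesssim\varepsilon^\delta+N^{-10}$ for $0<\varepsilon<1$.*

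*Proof.* *Step 1: Two moment bounds.* Define
$$Y=L^{2-\delta}\,\mathbb E_*|\mathcal C_0|^\delta,\qquad Y'=\mathbf 1_{\mathcal G}\,L^2\,\mathbb E_*\sum_{\mathcal C}\bar w(\mathcal C)^2 .$$
Since $4\delta\le1$, the $L^4$ norm of $|\mathcal C_0|^\delta$ over the training set is at most $(Np_J)^\delta$. Minkowski's inequality and (3) give $\|Y\|_{L^4}\lesssim1$.

The sum $\sum_{\mathcal C}\bar w(\mathcal C)^2$ is at most $1/|I|$ plus the fraction of pairs of distinct points of $I$ that agree on $J$. Given $I$, a pair agrees with probability at most $(1-\theta)^{|J\setminus[j]|}$, and $|J\setminus[j]|\ge H-j-D$. The $L^4$ norm of its indicator is therefore at most $(1-\theta)^{\delta(H-j)}\theta^{-\delta D}$. By (3) and $\tau_j\asymp 1/L$, we get $\|Y'\|_{L^4}\lesssim1$.

*Step 2: Upper bound.* Since $|w(\mathcal C_0)|\le|\mathcal C_0|^{1/2}\|w\|$,
$$Q_J(w)\ge1-\min(1,2|w(\mathcal C_0)|)\ge1-2|\mathcal C_0|^\delta\|w\|^{2\delta}.$$
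On the other hand, $Q_J(\bar w)=0$ for $H\le j$, and $Q_J(\bar w)\le1+\sum_{\mathcal C}\bar w(\mathcal C)^2$ always. So on $\mathcal G$,
$$\tau_j-\frac{2YX^\delta}{L^2}+\frac{\tau_\ell X}L\le P\le Q(\bar w)\le\tau_j+\frac{C+Y'}{L^2}.$$
As $\tau_\ell\asymp1/L$, this gives $X\lesssim1+Y'+YX^\delta$, and hence $X\lesssim1+Y'+Y^{4/3}$. Off $\mathcal G$ we have $X\lesssim L^2$. This proves the first bound in (4). The second follows from the same display and Hölder's inequality.

*Step 3: Lower bound.* Work on $\mathcal G$ and expand the identity $(\bar w-w)^\top(\mathbf k-\mathbf Kw)=0$ over trees.

- A tree with $H\le j$ contributes $\sum_{\mathcal C}(\bar w(\mathcal C)-w(\mathcal C))^2\ge0$.
- The diagonal term $\tau_\ell I$ contributes at least $-\tau_\ell\|\bar w\|\|w\|$.
- A tree with $j<H\le\ell$ contributes $\bar w(\mathcal C_0)+\sum_{\mathcal C}\big(w(\mathcal C)^2-a_{\mathcal C}w(\mathcal C)\big)$, where $a_{\mathcal C}=\bar w(\mathcal C)+\mathbf 1_{\mathcal C=\mathcal C_0}\in[0,2]$.

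For $a\in[0,2]$ we have $t^2-at\ge-a\min(1,|t|)$. If the class $\mathcal C$ contains $i$ and $N^i_J$ other points, then
$$\min(1,|w(\mathcal C)|)\le|w_i|+(N_J^i)^\delta\|w\|^{2\delta}.$$
Also $\bar w(\mathcal C_0)\ge|I'|/|I|\ge\theta/4$ when $H=j+1$. Combining these facts,
$$\frac\theta4\pi_{j+1}\le\tau_j\|\bar w\|\|w\|+\|w\|^{2\delta}\Big(\mathbb E_*|\mathcal C_0|^\delta+\sum_{i\in I}\bar w_i\,\mathbb E_*(N_J^i)^\delta\Big).$$

Condition on a point $u^i$ with the same first $j$ tokens as $u$. The bound (3) applies to it too, so $\mathbb E_*(N^i_J)^\delta$ has conditional mean $O(L^{\delta-2})$. Moreover $\bar w_i\lesssim1/L$ and $\mathbb E|I|\asymp L$. Multiplying the last display by $L^2$ thus gives
$$c\le CX^{1/2}+Y''X^\delta,\qquad\mathbb E[Y'';\mathcal G]\lesssim1 .$$
Markov's inequality finishes the proof. ∎

By (4), $V=O_P(1/L)$. If $V\le\varepsilon/(2L)$, then $X\le\varepsilon$ for at least half of the test inputs. By Lemma 3 this has probability $O(\varepsilon^\delta)+o(1)$. Hence $V=\Theta_P(1/L)$.

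### A.4 Bias term

Let $\tilde{\mathbf K}\succeq\tau_\ell I$ be the matrix of the kernel model on all the points $u^0,\dots,u^N$, and let $\tilde{\mathbf f}=(f(u^i))_{0\le i\le N}$.

The number $P_i=1/(\tilde{\mathbf K}^{-1})_{ii}$ is the minimum of $Q$ when $u^i$ is predicted from the other points. On $\mathcal F$, putting weight one on a point with the same first $m$ tokens gives $P_i\le2\tau_m\lesssim\tau_\ell$. The corresponding prediction error for $f$ is $P_i(\tilde{\mathbf K}^{-1}\tilde{\mathbf f})_i$. By exchangeability,
$$\mathbb EB^2\lesssim\frac1N\,\mathbb E\,\tau_\ell^2\|\tilde{\mathbf K}^{-1}\tilde{\mathbf f}\|^2+\tau_\ell^{-2}N^{-10}\|f\|_{L^2}^2 .$$

Write $f=f_k+(f-f_k)$ with $f_k=\mathbb E[f\mid u_{[k]}]$ and $k\le\ell$. Since $\|\tau_\ell\tilde{\mathbf K}^{-1}\|\le1$, the second part contributes $O(\operatorname{tail}_f(k))$.

For the first part, let $E$ be the incidence matrix between points and words of length $k$. By (1), $\tilde{\mathbf K}\succeq c^kEE^\top$, so $E^\top\tilde{\mathbf K}^{-1}E\preceq c^{-k}I$. Therefore
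$$\tau_\ell^2\|\tilde{\mathbf K}^{-1}\tilde{\mathbf f}_k\|^2\le\tilde{\mathbf f}_k^\top\tilde{\mathbf K}^{-1}\tilde{\mathbf f}_k\le c^{-k}\sum_{a\in\mathbb A^k}f_k(a)^2\le(c\theta)^{-k}\|f\|^2_{L^2}.$$
Taking $k$ to be a small multiple of $L$ gives
$$\mathbb EB^2\lesssim\operatorname{tail}_f(cL)+N^{-1/2}.\tag{5}$$
With (2), this proves all the claims in cases 1 and 2.

### A.5 The ordered case

The tokens are now uniform and the tree is finite. Given $J$, draw a pattern $\mathbf S$ whose coordinates are independent and uniform in $\mathbb A$ on $J$, and zero elsewhere. Put
$$\lambda_S=\mathbb P(\mathbf S=S),\qquad\psi_S(u)=\exp\Big(\frac{2\pi\mathrm i}A\sum_kS_ku_k\Big).$$
Then $K(u,u')=\sum_S\lambda_S\psi_S(u)\overline{\psi_S(u')}$, and the $\psi_S$ are orthonormal. By (1), every finitely supported $S$ has $\lambda_S>0$, and $\mathbf K$ is almost surely invertible. Let $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ be the ordered values, and let $R_M=\sum_{i>M}\lambda_{(i)}$.

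**Lemma 4.** *For every $N\ge A$ there is $M\in[N,AN]$ with $R_M\lesssim M\lambda_{(M)}$.*

*Proof.* For a word $\omega$ of length $k$, let $\mu(\omega)=\mathbb P(\mathbf S_{[k]}=\omega,\ Z_{k+1}\ge1)$. One individual has a mark and a child with positive probability, so $\mu(\omega a)\ge c_0\mu(\omega)$ for all $a$.

Fix $\chi_1\in(\chi,1)$ and an integer $r$ with $\chi_1^r\le c_0/2$. By the law of large numbers in $L^r$,
$$\mathbb E[Z_{k+1}^r\mid Z_k=z]\le(\chi_1z)^r+C.$$
Let $\beta(\omega)$ be the mean of $Z_{k+1}^r$ given the event defining $\mu(\omega)$. Then $\beta(\omega a)\le(\chi_1^r\beta(\omega)+C)/c_0$, so $\beta$ is bounded.

Given that event, generation $k+1$ thus has bounded size with probability at least $\frac12$. It is then marked and childless with probability at least $c$. Padding words with zeros, we obtain
$$\lambda_{\omega1}\ge c_1\mu(\omega),\qquad\sum_a\mu(\omega a)\le(1-c_1)\mu(\omega).$$

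For $0<\kappa<1$, let $\mathcal W_\kappa$ be the finite set of words that have $\mu\le\kappa$ and no proper prefix with this property. Let $M(\kappa)$ be its size. Each of its words has $\mu>c_0\kappa$, and the patterns $\omega1$ are distinct. So $\lambda_{(M(\kappa))}\ge c_0c_1\kappa$.

Every pattern has a prefix $\omega\in\mathcal W_\kappa$, and it equals $\omega$ if $Z_{|\omega|+1}=0$. So
$$R_{M(\kappa)}\le\sum_{\omega\in\mathcal W_\kappa}\mu(\omega)\le M(\kappa)\kappa.$$
Finally, $M(1-c_1)=A$, $M((1-c_1)\kappa)\le AM(\kappa)$, and $M(\kappa)\to\infty$ as $\kappa\to0$. Hence some $M(\kappa)$ lies in $[N,AN]$. ∎

Let $\mathcal H$ consist of the top $M$ patterns, and put $\lambda=\lambda_{(M)}$ and $\boldsymbol\psi_S=(\psi_S(u^i))_{i\le N}$. Define
$$\Theta=\sum_{S\in\mathcal H}\lambda_S\boldsymbol\psi_S^*\mathbf K^{-1}\boldsymbol\psi_S.$$
Parseval's identity and two uses of Cauchy–Schwarz give
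$$V=\sum_S\lambda_S^2\|\mathbf K^{-1}\boldsymbol\psi_S\|^2\ge\frac{\Theta^2}{NM}.\tag{6}$$

Put $\mathbf A=\sum_{S\in\mathcal H}\boldsymbol\psi_S\boldsymbol\psi_S^*$ and $\mathbf R=\sum_{S\notin\mathcal H}\lambda_S\boldsymbol\psi_S\boldsymbol\psi_S^*$. Since $0\prec\lambda\mathbf A+\mathbf R\preceq\mathbf K$,
$$\Theta=N-\operatorname{Tr}\mathbf R\mathbf K^{-1}\ge\lambda\operatorname{Tr}\mathbf A(\lambda\mathbf A+\mathbf R)^{-1}\ge\frac{\lambda(\operatorname{Tr}\mathbf A)^2}{\operatorname{Tr}\mathbf A(\lambda\mathbf A+\mathbf R)}.$$
Here $\operatorname{Tr}\mathbf A=NM$. Also $\mathbb E|\boldsymbol\psi_S^*\boldsymbol\psi_{S'}|^2$ equals $N^2$ if $S=S'$ and $N$ otherwise. Jensen's inequality and Lemma 4 yield
$$\mathbb E\Theta\ge\frac{NM}{N+M+R_M/\lambda}\ge cN .$$

In feature space, $\Theta$ is the trace of a fixed orthogonal projection times the projection onto the span of the training features. Replacing one point changes it by at most one. McDiarmid's inequality gives $\Theta\ge cN/2$ with probability $1-e^{-c'N}$. Now (6) and (2) prove case 3. ∎

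## B Proof of Theorem 2

Let $\bar V_N=\mathbb E\|w\|^2$ and $\varepsilon_N=\mathbb EP$ in the kernel model with $N$ training points. By (2), (4) and (5),
$$\mathbb E\min(\mathcal E,1)=\sigma^2\bar V_N+o(1/L).$$
We must show that $L\bar V_N\to x/(e^x-1)$.

We hold $L$, $\ell$ and the tree fixed at the values attached to $N$, and vary the sample size to $N'=\lfloor Ne^t\rfloor$. The estimates of Appendix A hold for $N'$, uniformly for $t$ in any compact set once $N$ is large. Their constants do not depend on that set. Put
$$k_*=\lfloor L/h\rfloor,\qquad\tau_*=\tau_{k_*},\qquad\pi_*=\pi_{k_*},\qquad\zeta_N(t)=L\bar V_{\lfloor Ne^t\rfloor}.$$
The law of large numbers for $-\log p_k$ gives $j(u)/k_*\to1$ in probability. By (4) and Lemma 2,
$$\|P/\tau_*-1\|_{L^2}\to0 .\tag{7}$$

**Step 1: The variance is a slope.** Consider the Schur complement of $\tilde{\mathbf K}$ on the indices $\{0,N\}$. Let $P^-$ and $P'$ be its diagonal entries and $\varrho$ its off-diagonal entry. Thus $P^-$ and $P'$ are the minima of $Q$ for predicting $u^0$ and $u^N$ from $u^1,\dots,u^{N-1}$. We have
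$$w_N=\varrho/P',\qquad P^--P=w_N^2P'.$$

On $\mathcal F$, both $P^-$ and $P'$ are $\asymp\tau_*$. Swapping $u^0$ and $u^N$ preserves the law of the sample, $\varrho$ and $\mathcal F$, and it exchanges $P^-$ and $P'$. Hence
$$\mathbb E\big[w_N^2|P'-\tau_*|;\mathcal F\big]\lesssim\mathbb E\big[w_N^2|P^--\tau_*|;\mathcal F\big]\lesssim\frac1N\,\mathbb E\big[\|w\|^2\big(|P-\tau_*|+\tau_*\|w\|^2\big)\big].$$
The last step uses the symmetry of the training points. By (4) and (7), the right side is $o(\tau_*/(NL))$. The event $\mathcal F^c$ is negligible, and the argument applies equally to $N'$. Therefore
$$\varepsilon_{N'-1}-\varepsilon_{N'}=\frac{\tau_*}{N'}\big(\bar V_{N'}+o(1/L)\big).\tag{8}$$

**Step 2: Compactness.** For $N'<N''$, extend the optimal weights $w'$ for $N'$ points by zeros, and let $w''$ be optimal for $N''$ points. Since $\mathbf K\succeq\tau_\ell I$,
$$\tau_\ell\|w'-w''\|^2\le Q(w')-Q(w'').$$
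Taking expectations and using (8) and (4), we obtain
$$\big|\sqrt{\zeta_N(t)}-\sqrt{\zeta_N(t')}\big|^2\lesssim|t-t'|+o(1).\tag{9}$$
Thus every subsequence has a further subsequence along which $\zeta_N$ converges locally uniformly. The limit $\zeta$ is bounded and continuous on $\mathbb R$. Fix such a limit.

**Step 3: The mean of $\zeta$.** Let $j_t$ be the index $j(u)$ for sample size $\lfloor Ne^t\rfloor$. Summing (8) and using (4), for fixed $\Lambda>0$,
$$\int_0^\Lambda\zeta(t)\,dt=\lim\frac L{\tau_*}\big(\varepsilon_N-\varepsilon_{\lfloor Ne^\Lambda\rfloor}\big)=\frac L{\tau_*}\,\mathbb E\big[\tau_{j_0}-\tau_{j_\Lambda}\big]+O(1).\tag{10}$$
The last equality holds for large $N$ in the subsequence, with $O(1)$ independent of $\Lambda$.

The times $j_0+1$ and $j_\Lambda+1$ are first passage times of $-\log p_k$ over two levels at distance $\Lambda+o(1)$. The increments of $-\log p_k$ are bounded above and away from zero. So $j_\Lambda-j_0\lesssim\Lambda+1$. The strong Markov property and the law of large numbers give $\mathbb E(j_\Lambda-j_0)=\Lambda/h+o(\Lambda)$ as $\Lambda\to\infty$, uniformly in large $N$.

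By Lemma 2 and dominated convergence, for fixed $\Lambda$,
$$\mathbb E[\tau_{j_0}-\tau_{j_\Lambda}]=\pi_*\big(\mathbb E(j_\Lambda-j_0)+o(1)\big),\qquad\frac{L\pi_*}{h\tau_*}\to\frac x{e^x-1}.$$
Substituting in (10),
$$\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda\zeta(t)\,dt=\frac x{e^x-1}.\tag{11}$$
It remains to prove that $\zeta$ is constant.

**Step 4: Splitting the sample.** Let $\mathbf M=\tau_*\tilde{\mathbf K}^{-1}$, so that $\|\mathbf M\|\lesssim1$. Write $\operatorname{off}\mathbf M$ for $\mathbf M$ with its diagonal removed. Block inversion gives
$$\sum_{i\ne0}\mathbf M_{0i}^2=\|w\|^2(\tau_*/P)^2.$$
By (4), (7) and exchangeability,
$$\bar V_{N'}=\frac{\mathbb E\|\operatorname{off}\mathbf M\|_F^2}{N'+1}+o(1/L).\tag{12}$$

Fix an integer $b\ge1$. With $m$ as in A.3, take the block of lags $\mathcal L=\{\lfloor m/2\rfloor,\dots,\lfloor m/2\rfloor+b\}$. Decompose $\tilde{\mathbf K}=\mathbf K^\sharp+E_1+E_2$ into positive semidefinite parts as follows.

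- $E_1$ comes from trees with $H\le m$. Its rank is at most $A^m\le\sqrt N$.
- $E_2$ comes from trees with $m<H\le\ell$ and $\mathcal L\not\subset J$. By Lemma 2(3), its trace is $O(bN'L^{-3})$.
- $\mathbf K^\sharp$ consists of $\tau_\ell I$ and the trees with $m<H\le\ell$ and $\mathcal L\subset J$.

Let $\mathbf M^\sharp=\tau_*(\mathbf K^\sharp)^{-1}$. The difference $\mathbf M^\sharp-\mathbf M$ is positive semidefinite with bounded norm. Adding $E_2$ and then $E_1$ to $\mathbf K^\sharp$ shows that its trace is at most
$$\tau_*\tau_\ell^{-2}\operatorname{Tr}E_2+C\operatorname{rank}E_1\lesssim bN'L^{-2}.$$
Hence $\|\mathbf M^\sharp-\mathbf M\|_F^2=o(N'/L)$, and (12) holds with $\mathbf M^\sharp$ in place of $\mathbf M$.

The matrix $\mathbf M^\sharp$ is block diagonal, with one block for each value $a\in\mathbb A^{b+1}$ of $u_{\mathcal L}$. Each block depends only on the tokens outside $\mathcal L$ of the points in that block. By the Markov property, the law of those tokens depends on $a$ only through its first and last letters $s(a),s'(a)$.

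Now make the total number of points Poisson with mean $Ne^t$. This changes the normalized expectation in (12) by $o(1/L)$. Indeed, (9) handles relative deviations below $N^{-1/3}$, and larger deviations have negligible probability while $\|\mathbf M^\sharp\|\lesssim1$. The size of block $a$ is then Poisson with mean $Ne^tp(a)$, where $p(a)=\mathbb P(u_{\mathcal L}=a)$.

Let $\Psi^N_{ss'}(y)\ge0$ be $L/(Ne^y)$ times the expected squared off-diagonal norm of a block that has end letters $s,s'$ and Poisson size with mean $Ne^y$. Locally uniformly in $t$,
$$\zeta_N(t)=\sum_ap(a)\,\Psi^N_{s(a)s'(a)}\big(t+\log p(a)\big)+o(1).\tag{13}$$

**Step 5: No oscillation.** The words with given end letters have total probability at least $\theta^2$. On them, $p(a)$ is determined by the transition counts and so takes at most $(b+1)^{A^2}$ values. One value therefore carries probability at least $\theta^2(b+1)^{-A^2}$.

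All terms in (13) are nonnegative and $\zeta_N$ is bounded. So $\Psi^N_{ss'}\lesssim(b+1)^{A^2}$ on each compact set for large $N$, with a constant independent of $b$ and of the set. Taking weak-$*$ limits along a further subsequence gives
$$\zeta=\sum_{s,s'}\nu_{ss'}*\Psi_{ss'},\qquad\|\Psi_{ss'}\|_\infty\lesssim(b+1)^{A^2}.$$
Here $\nu_{ss'}=\sum p(a)\,\delta_{-\log p(a)}$, with the sum over words with end letters $s,s'$. Its Fourier transform is
$$\hat\nu_{ss'}(\eta)=\varpi_s^{1+\mathrm i\eta}\,(\Pi_\eta^b)_{ss'}.$$

Let $\varphi$ have a smooth Fourier transform with compact support in $\mathbb R\setminus\{0\}$. By the non-lattice condition and compactness, there is $\rho<1$ with $\|\Pi_\eta^b\|\lesssim\rho^b$ on that support. The derivative of $\Pi_\eta^b$ in $\eta$ is then $O(b\rho^b)$. The inequality $\|k\|_{L^1}\lesssim\|\hat k\|_{L^2}+\|\hat k'\|_{L^2}$ gives $\|\nu_{ss'}*\varphi\|_{L^1}\lesssim b\rho^b$. Therefore
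$$\|\zeta*\varphi\|_\infty\lesssim(b+1)^{A^2}\,b\rho^b .$$

The function $\zeta$ does not depend on $b$, so letting $b\to\infty$ gives $\zeta*\varphi=0$. The distributional Fourier transform of $\zeta$ is thus supported at the origin, and $\zeta$ is a polynomial. Being bounded, it is constant, and (11) identifies the constant as $x/(e^x-1)$.

Every subsequential limit is the same, so $L\bar V_N=\zeta_N(0)\to x/(e^x-1)$. ∎
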